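# The Price of Missing Depth: Exact Approximation Errors and Width Exponents for Gaussian Hierarchical Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dandi, Pesce, Zdeborová and Krzakala introduced tree-structured Gaussian targets and showed that three-layer networks learn the shallowest of them. We determine how well a network with too few layers can fit such targets, however it is trained. As the dimension grows, the best squared error converges to the probability of an explicit event for a Galton–Watson tree, whose offspring laws are the squared Hermite coefficients of the target's nonlinearities. For two-layer networks this holds at every polynomial width, with no condition on activations or weights. For smooth three-layer networks with moderate pre-activations and a normalised readout, it gives the error as a function of both widths. It extends to every depth when intermediate layers are measured by fan-in. We also find the exact width exponent for vanishing error under arbitrary polynomially bounded weights, at every depth, when the upper nonlinearities of the target are not polynomials.

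---

Dandi, Pesce, Zdeborová and Krzakala [1] proposed a solvable model for the advantage of depth. Their targets compress a Gaussian input through latent spaces of dimensions $d^{\varepsilon_1}\gg d^{\varepsilon_2}\gg\dots\gg1$. They prove that a three-layer network learns the target with one such space. Their comparison with two-layer networks rests on a random-feature heuristic, and they leave a general lower bound as a conjecture. For deeper targets, they do not determine what a network with too few layers can do.

No training procedure can beat the best choice of weights. The room for improving their results is therefore limited by the answer to one question:

> *What is the smallest error that a network of given depth and polynomial width can reach on a Gaussian hierarchical target?*

Depth separation theorems show that errors of this kind can stay away from zero. Here we compute the limit.

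## 1 Hierarchical Targets and Main Results

### 1.1 Deep Single-Index Targets

Let $x\sim\mathcal N(0,I_d)$. Fix $L\ge2$ and exponents $1>\varepsilon_1>\dots>\varepsilon_L=0$. Put $\beta_\ell=\varepsilon_\ell-\varepsilon_{\ell+1}$ and $b_\ell=\lfloor d^{\beta_\ell}\rfloor$.

The units at level $\ell$ are the strings in $U_\ell=[b_{L-1}]\times\dots\times[b_\ell]$, so $|U_\ell|\asymp d^{\varepsilon_\ell}$ and $U_L=\{\varnothing\}$. The children of $m\in U_{\ell+1}$ are the strings $mi$ with $i\in[b_\ell]$.

Let $W^\star$ have orthonormal rows indexed by $U_1$, let $z=W^\star x$, and let $a_m\in\{\pm1\}$ be arbitrary signs. Starting from $h_m=z_m$ on $U_1$, define

$$
y_m=P_\ell(h_m)-\mathbb E P_\ell(h_m)\quad(m\in U_\ell),\qquad 
h_m=\frac1{\sqrt{b_\ell}}\sum_{i\le b_\ell}a_{mi}\,y_{mi}\quad(m\in U_{\ell+1}).
$$

The target is $f^\star=y_\varnothing$, and $P_L$ is its *link*.

Each $P_\ell$ is a fixed continuous function of polynomial growth. We write $P_\ell=\sum_{j\ge1}\mu_{\ell,j}\mathrm{He}_j$ in the orthonormal Hermite basis. We assume $\sum_j\mu_{\ell,j}^2=1$, and $\mu_{\ell,1}=0$ for $\ell<L$. When $P_1,\dots,P_{L-1}$ are polynomials, this is the deep SIGHT (single-index Gaussian hierarchical target) of [1], with its features explicitly centred.

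### 1.2 The Associated Random Tree

Let $\mathsf T$ be the Galton–Watson tree with its root at level $L$, in which a vertex at level $\ell\ge1$ has $j$ children with probability $\mu_{\ell,j}^2$. A *shape* $\tau$ is a possible value of $\mathsf T$, up to isomorphism.

The vertices at level $0$ are called *slots*, and those at levels $1,\dots,L-1$ are called *nodes*. Every node has at least two children. A node $v$ at level $\ell(v)$ has weight $\beta_v=\beta_{\ell(v)}$. We write $S(v)$ for the total weight of $v$ and the nodes below it, and $S(\tau)$ for the total weight of all nodes.

### 1.3 Network Model

A network with $\Delta$ hidden layers, called a $(\Delta+1)$-layer network in [1], is given by

$$
u^0=W_0x+\theta_0,\qquad u^t=W_t\,\sigma(u^{t-1})+\theta_t,\qquad F=u^\Delta\in\mathbb R .
$$

Hidden layer $t$ is $\sigma(u^{t-1})$. The activation $\sigma$ is fixed, smooth and not a polynomial, and each of its derivatives of order at least one is bounded. Examples are tanh, softplus and GELU.

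We consider sequences of networks indexed by $d$. Write $\|\cdot\|_r$ for the Gaussian $L^r$ norm and $\|\cdot\|=\|\cdot\|_2$. Write $X\prec A$ if, for all $r<\infty$ and $\delta>0$, we have $\|X\|_r\le d^\delta A$ for large $d$, uniformly over neurons.

**Definition 1.** A sequence of networks is *regular* if its widths and weights are bounded by some power of $d$, and every coordinate of $u^0,\dots,u^\Delta$ is $\prec1$. It has *budget* $(\kappa_1,\dots,\kappa_\Delta)$ if:

- the first hidden layer has at most $d^{\kappa_1+o(1)}$ neurons;
- for $t\ge2$, each row of $W_t$ has at most $d^{\kappa_t+o(1)}$ nonzero entries and Euclidean norm at most $d^{o(1)}$.

The target itself has pre-activations of order one and rows of norm one. Since there is a single output, $\kappa_\Delta$ is the width exponent of the last hidden layer.

A class of sequences has *optimal error* $\mathcal E$ if $\liminf\|f^\star-F\|^2\ge\mathcal E$ for every sequence in it, and the error tends to $\mathcal E$ for at least one. The zero predictor has limiting error $1$.

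### 1.4 Main Results in Brief

- Two-layer networks of width $d^\kappa$ have optimal error $\Pr[S(\mathsf T)>\kappa]$ (Theorem 1).
- At every larger depth, the optimal error of regular networks with a given budget is the probability of an event defined by a short recursion on $\mathsf T$ (Theorem 2). For three layers this gives the error as a function of both widths (Corollary 1).
- If the top $\Delta-1$ nonlinearities are not polynomials, we find the exact width exponent at which $\Delta$ hidden layers suffice. Polynomially large weights do not lower it (Corollary 2).
- If all inner degrees equal $k$, this exponent grows like $k^{\lceil (L-1)/(\Delta-1)\rceil-1}$ for normalised networks (Corollary 3).

### 1.5 Related Works

**Hierarchical targets —** Learning guarantees for compositional Gaussian targets appear in [1–4]. The closest lower bound is due to Bruna [5]. For a different tree-structured target, and under non-cancellation and tail assumptions, he bounds the error of two-layer networks from below by flattening Hermite tensors. The lower bound in Theorem 1 uses the same idea, and a related rank test appears in [6]. These arguments concern one hidden layer.

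**Depth separation —** Two and three layers were separated in [7, 8], and under the Gaussian measure in [9]. Safran [10] separates all adjacent depths of ReLU networks, using a distribution with no mass in any box of polynomial size. Ren, Wang and Lee [11] separate constant from logarithmic depth. To our knowledge, neither the limiting error nor the exact width exponent was known for Gaussian hierarchical targets with two or more hidden layers.

Some condition like regularity is to be expected. For unrestricted ReLU networks with Gaussian inputs, superpolynomial separations beyond depth four would settle open problems on threshold circuits [12].

**Derivative tensors —** Tracking derivative tensors through the layers of a circuit is the partial derivative method of Nisan and Wigderson [13]. Limaye, Srinivasan and Tavenas [14] used it to prove a depth hierarchy for exact algebraic computation. Our induction has the same outline. It uses rank only in the first layer and norms in the others.

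**Branching processes —** Liang and Tran-Bach [15] interpreted squared Hermite coefficients as offspring laws in their study of compositional kernels. The corresponding generating function also appears in [5].

## 2 Counting Argument Behind the Main Results

This section motivates the formulas, and no proof depends on it.

Expand $f^\star$ in Hermite monomials of $z$. The variables of a monomial span a subtree of the target, so each monomial has a shape. There are about $d^{S(\tau)}$ monomials of shape $\tau$. Together they carry a fraction $\Pr[\mathsf T=\tau]$ of the variance.

**a) Two layers.** Each monomial costs a bounded number of neurons. Width $d^\kappa$ therefore captures the shapes with $S(\tau)\le\kappa$.

**b) Three layers.** The first layer can precompute the sum belonging to a node $v$. That sum has $d^{S(v)}$ monomials and is needed at $d^{\varepsilon_{\ell(v)+1}}$ places in the target. Call $v$ *heavy* if this is too expensive,

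$$
S(v)+\varepsilon_{\ell(v)+1}>\kappa_1 ,
$$

and *light* otherwise. The second layer has to enumerate the summation indices of all heavy nodes.

**c) More layers.** Suppose that after $t$ layers the sum at $v$ can be assembled from $d^{s_t(v)}$ pre-activations, or from $d^{p_t(v)}$ products of pre-activations. A new layer can gather $d^{\kappa_t}$ products into one pre-activation. One can also multiply out the expressions for the children of $v$.

Accordingly, we set $s_t(v)=p_t(v)=0$ for light nodes. For heavy nodes we set

$$
s_1(v)=\infty,\qquad s_t(v)=\big(p_{t-1}(v)-\kappa_t\big)_+,\qquad 
p_t(v)=\min\Big\{s_t(v),\ \beta_v+\sum_{c\text{ child of }v}p_t(c)\Big\}. \tag{1}
$$

Let $p_t(\tau)$ be the sum of $p_t(c)$ over the children $c$ of the root. The last layer completes the shape if $p_{\Delta-1}(\tau)\le\kappa_\Delta$.

A network might hope to do better by sharing neurons between branches, by cancellations, or by capturing a constant fraction of an expensive shape. The theorems show that none of these helps.

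## 3 Main Theoretical Results

**Theorem 1 (Two layers).** *For every $\kappa\ge0$, sums of at most $d^{\kappa+o(1)}$ square-integrable ridge functions $\phi_a(\langle w_a,x\rangle)$ have optimal error*

$$\Pr[S(\mathsf T)>\kappa].$$

*This error is attained by regular networks with activation $\sigma$.*

If the link is not a polynomial, this probability is positive for every $\kappa$. So no training method makes two-layer networks of polynomial width consistent, whatever the sample size. This is the polynomial-width case of the conjecture in [1, App. A.1].

**Theorem 2 (Every depth).** *Let $\Delta\ge2$, $\kappa_1\ge\varepsilon_1$ and $\kappa_2,\dots,\kappa_\Delta\ge0$. Regular networks with budget $(\kappa_1,\dots,\kappa_\Delta)$ have optimal error*

$$\Pr\big[p_{\Delta-1}(\mathsf T)>\kappa_\Delta\big].$$

*Moreover:*

1. *The lower bound still holds if, for $t\ge2$, the rows of $W_t$ are only required to have $\ell_1$ norm at most $d^{\kappa_t/2+o(1)}$.*
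2. *The error is attained with at most $d^{\kappa_t+\varepsilon_2+o(1)}$ neurons in each hidden layer $1<t<\Delta$.*

**Proof sketch —** The proof is in Appendix A. The lower bound has three steps.

(i) *Reduction to one shape.* The correlation of $F$ with a shape is an average of contractions of a derivative tensor of $F$ along the tree.

(ii) *Removing the first layer.* At each lowest heavy node, we insert a projection that annihilates every first-layer neuron. The layer is too narrow for this to change the contraction appreciably.

(iii) *Charging for splits.* The chain rule writes derivatives of later neurons as sums of tensor products. Whenever a product splits the slots below a node $v$, the contraction loses a factor $d^{-\beta_v/2}$. The key point is that this loss survives the projections, even though they mix different branches of the target. Induction over the layers then reproduces (1).

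**From the recursion to widths —** Three-layer networks have no intermediate layer, so their budget consists of two widths.

**Corollary 1 (Three layers).** *Consider regular three-layer networks with widths at most $d^{\kappa_1+o(1)}$ and $d^{\kappa_2+o(1)}$, where $\kappa_1\ge\varepsilon_1$, and with readout norm at most $d^{o(1)}$. Their optimal error is*

$$\Pr\Big[\sum_{v\text{ heavy in }\mathsf T}\beta_v>\kappa_2\Big].$$

The next result needs no normalisation of the weights.

**Corollary 2 (Critical width).** *Let $2\le\Delta\le L-1$ and $\ell_0=L-\Delta+1$. Suppose that $P_1,\dots,P_{\ell_0}$ are polynomials of degrees $k_1,\dots,k_{\ell_0}$, and that none of $P_{\ell_0+1},\dots,P_L$ is a polynomial. Put*

$$
\kappa^\star=\varepsilon_{\ell_0}+\sum_{\ell<\ell_0}\beta_\ell\,k_{\ell+1}\cdots k_{\ell_0}.
$$

*Some regular sequence with $\Delta$ hidden layers and width $d^{\kappa^\star+o(1)}$ has vanishing error. Every regular sequence with $\Delta$ hidden layers and first-layer width at most $d^\kappa$, where $\kappa<\kappa^\star$, has $\liminf\|f^\star-F\|>0$.*

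For $\Delta=2$ this covers polynomial inner levels with a non-polynomial link, as in [1], at any target depth $L\ge3$. An extension of the three-layer theorem of [1] to these targets must use width $d^{\kappa^\star-o(1)}$ or leave the regular regime.

**Corollary 3 (Equal degrees).** *Let all $\beta_\ell$ equal $\beta$, let $P_1,\dots,P_{L-1}$ have degree $k$, and let the link not be a polynomial. For $2\le\Delta\le L$, put*

$$q=\Big\lceil\frac{L-1}{\Delta-1}\Big\rceil,\qquad \Sigma_q=\beta\,\frac{k^q-1}{k-1}.$$

*Consider regular networks with $\Delta$ hidden layers, row norms at most $d^{o(1)}$ and width at most $d^{\kappa+o(1)}$, where $\kappa\ge\varepsilon_1$. Vanishing error is possible if $\kappa\ge\Sigma_q+\varepsilon_2$ and impossible if $\kappa\le\Sigma_q-\beta$.*

## 4 Illustrations

Write $R(s)=\sum_{j>s}\mu_{L,j}^2$ for the Hermite tail of the link.

**(i) The running example of [1].** Here $L=2$, $\varepsilon_1=1/2$, $P_1\propto\mathrm{He}_2+\mathrm{He}_3$, and the link is a rescaled tanh. The optimal two-layer error is $R(2\kappa)$, which does not involve the degree of $P_1$.

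The whole cubic term of the link is captured at width $d^{3/2}$. The random-feature count in [1] reaches its first piece, of degree six in $z$, only at exponent $3$. So, asymptotically, the two-layer plateau described there is not a limit of the architecture.

**(ii) A quadratic tree.** Take $L=4$, $\beta_\ell=1/4$ and $P_1=P_2=P_3=\mathrm{He}_2$. Give all layers width $d^{\kappa+o(1)}$, with normalised rows.

| Hidden layers | Range of $\kappa$ | Optimal error |
|---|---|---|
| 1 | $\kappa\ge0$ | $R(4\kappa/7)$ |
| 2 | $3/4\le\kappa<1$ | $R(1)$ |
| 2 | $1\le\kappa<7/4$ | $R(4\kappa)$ |
| 2 | $\kappa\ge7/4$ | $0$ |
| 3 | $\kappa\ge3/4$ | $0$ |

With two hidden layers, the entire tail $R(6)$ disappears at $\kappa=7/4$. Three hidden layers suffice at the target's own width, although the target has four.

**Conclusion —** One random tree determines how much of a hierarchical target each depth can represent. The results have three limits.

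- They concern representation. We do not show that gradient descent attains the optimal error.
- Beyond two layers, they assume smooth activations and regular pre-activations.
- Intermediate layers are characterised exactly by fan-in. Outside Corollary 2, their width exponents are in general determined only up to an additive $\varepsilon_2$.

## A Proofs of the Main Results

### A.1 Preliminaries

We write $|A|$ for the Frobenius norm of a tensor, and call its index positions *legs*. Constants may depend on the shape under consideration, but not on $d$. For a nonempty set $G$ of legs, the chain rule reads

$$
\nabla^G\sigma(u)=\sum_{\pi}\sigma^{(|\pi|)}(u)\bigotimes_{B\in\pi}\nabla^Bu, \tag{2}
$$

where $\pi$ ranges over the partitions of $G$.

The first lemma is a form of Finner's inequality [16].

**Lemma 1.** *Let $\phi_1,\phi_2,\dots$ be finitely many nonnegative functions, each of some subset of a finite list of finite-valued variables. If every variable occurs in at least two of them, then $\sum\prod_i\phi_i\le\prod_i|\phi_i|$. Here $|\phi_i|$ is the $\ell_2$ norm over the variables of $\phi_i$.*

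*Proof.* Sum over one variable. Apply Cauchy–Schwarz to two functions that contain it, and bound the others that contain it by their $\ell_2$ norms in that variable. Each of these functions is thereby replaced by its $\ell_2$ norm in that variable. Repeat with the remaining variables. ∎

**Lemma 2.** *In a regular sequence, every coordinate $u$ of $u^0,\dots,u^\Delta$ satisfies $|\nabla^ju|\prec1$ for each fixed $j$.*

*Proof.* We first show that, for smooth tensor-valued $V$ with derivatives of polynomial growth, $r\ge2$ and $0<\vartheta\le1$,

$$
\|\nabla V\|_r\le C_r\big(\vartheta^{-1}\|V\|_r+\vartheta\|\nabla^2V\|_r\big). \tag{3}
$$

We use the Maurey–Pisier rotation $x_\vartheta=x\cos\vartheta+x'\sin\vartheta$, where $x'$ is an independent copy of $x$. Integration by parts gives

$$\sin\vartheta\;\mathbb E_{x'}\nabla V(x_\vartheta)=\mathbb E_{x'}[V(x_\vartheta)\otimes x'].$$

By Bessel's inequality, the right side has norm at most $(\mathbb E_{x'}|V(x_\vartheta)|^2)^{1/2}$. This gives the first term of (3).

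Next, $\nabla V(x_\vartheta)-\nabla V(x)=\int_0^\vartheta\nabla^2V(x_s)\dot x_s\,ds$, and $\dot x_s$ is a standard Gaussian vector independent of $x_s$. So this difference has $L^r$ norm at most $C_r\vartheta\|\nabla^2V\|_r$, which proves (3).

For $u\ne0$, put $D_j=\max_{i\le j}\|\nabla^iu\|_r$. Apply (3) to $V=\nabla^{j-1}u$ with $\vartheta^2=D_{j-1}/D_{j+1}$. This gives $D_j^2\le CD_{j-1}D_{j+1}$, and hence

$$
D_j\le C_{r,Q}\,D_0^{1-j/Q}D_Q^{j/Q}\qquad(j\le Q). \tag{4}
$$

Now induct on the layer. Coordinates of $u^0$ are affine and satisfy $|\nabla u|\le\|u\|$. Suppose the claim holds for $u^{t-1}$. By (2) and Hölder's inequality, each derivative of positive order of each neuron in hidden layer $t$ is $\prec1$.

Widths and weights are polynomial, so a coordinate of $u^t$ has $D_Q\le d^{A}$ for large $d$, with $A$ independent of $Q$. Regularity gives $D_0\le d^{o(1)}$. Taking $Q$ large in (4) completes the induction. ∎

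### A.2 Expansion of the Target over Shapes

Fix a shape $\tau$, and let $k_v$ be the number of children of $v$. A *labelling* $\iota$ gives each node $v$ a label in $[b_{\ell(v)}]$. Reading the labels from the root down to $v$ gives its *address* $\bar\iota(v)\in U_{\ell(v)}$. A labelling is *proper* if siblings have distinct labels. For proper $\iota$, put

$$
\chi_\iota=\prod_{v}a_{\bar\iota(v)}\prod_{\ell(v)=1}\mathrm{He}_{k_v}\big(z_{\bar\iota(v)}\big).
$$

This is a signed Hermite monomial. Its multi-index determines the shape, and determines the labelling up to automorphism. Let $\Psi_\tau$ be $\sum_\iota\chi_\iota$, scaled to have norm one. The functions $\Psi_\tau$ are orthonormal.

The following extends the one-level Hermite expansions of [1, 3].

**Proposition 1.** *We have $\|f^\star\|\to1$ and $\langle f^\star,\Psi_\tau\rangle\to\mu_\tau$, where $\mu_\tau^2=\Pr[\mathsf T=\tau]$.*

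*Proof.* We prove by induction on $\ell$ that the same holds for $y_m$ with $m\in U_\ell$, using shapes rooted at level $\ell$ and the corresponding functions $\Psi_{m,\tau}$. We also prove that each moment of $y_m$ is bounded. The argument applies to any sequence of units and signs, so it is uniform in them. Level 1 is the Hermite expansion of $P_1$.

Let $m\in U_{\ell+1}$, $b=b_\ell$ and $Y_i=a_{mi}y_{mi}/\sqrt b$. The $Y_i$ are independent and centred, with $\sum\mathbb EY_i^2\to1$ and $\|Y_i\|_r=O(b^{-1/2})$. By Rosenthal's inequality and Lyapunov's theorem, $h_m=\sum Y_i$ has bounded moments and tends in law to $\mathcal N(0,1)$. Expectations of continuous functions of polynomial growth therefore converge. In particular, $y_m$ has bounded moments and $\|y_m\|\to1$.

In every $L^r$ we have $\sum Y_i^2\to1$, and $\sum Y_i^j\to0$ for $j\ge3$. Let $E_j$ be the $j$th elementary symmetric polynomial of the $Y_i$. Newton's identities give

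$$(j+1)E_{j+1}=h_mE_j-E_{j-1}+o(1)$$

in every $L^r$. Comparing with the Hermite recursion yields $\sqrt{j!}\,E_j-\mathrm{He}_j(h_m)\to0$. Hence

$$
\limsup_d\Big\|y_m-\sum_{j\le Q}\mu_{\ell+1,j}\sqrt{j!}\,E_j\Big\|^2\le\sum_{j>Q}\mu_{\ell+1,j}^2 .
$$

Suppose the root of $\tau$ has subtrees $\tau_1,\dots,\tau_j$, whose isomorphism types occur with multiplicities $\nu_1,\nu_2,\dots$. Then $\Psi_{m,\tau}$ is the normalised sum of $b(b-1)\cdots(b-j+1)/\prod\nu_i!$ orthonormal products $\prod_{s}a_{mi_s}\Psi_{mi_s,\tau_s}$, with distinct indices $i_s$.

By independence and centring, $\Psi_{m,\tau}$ is orthogonal to $E_{j'}$ for $j'\ne j$. Using the induction hypothesis for $E_j$ and letting $Q\to\infty$, we obtain

$$
\langle y_m,\Psi_{m,\tau}\rangle\to\mu_{\ell+1,j}\sqrt{\frac{j!}{\prod\nu_i!}}\ \prod_{s\le j}\mu_{\tau_s}.
$$

The square of this limit is the Galton–Watson probability of $\tau$. ∎

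We use two consequences. By Bessel's inequality, for any set $\mathcal B$ of shapes,

$$
\langle F,\Psi_\tau\rangle\to0\ \text{ for all }\tau\in\mathcal B\quad\Longrightarrow\quad\liminf\|f^\star-F\|^2\ge\Pr[\mathsf T\in\mathcal B]. \tag{5}
$$

For any finite set $\mathcal G$ of shapes,

$$
\Big\|f^\star-\sum_{\tau\in\mathcal G}\mu_\tau\Psi_\tau\Big\|^2\to\Pr[\mathsf T\notin\mathcal G]. \tag{6}
$$

### A.3 Colourings and Tree Contractions

Fix $\tau$. Let $\Omega$ be its set of slots, let $D=|\Omega|$, and let $\Omega_v$ be the set of slots below $v$.

We remove the properness constraint by colour coding [17]. A *colouring* $I$ gives each node a set $I_v\subset[b_{\ell(v)}]$ of size $n_v=\lfloor b_{\ell(v)}/D\rfloor$, with disjoint sets for siblings. Put $M=\prod_vn_v\asymp d^{S(\tau)}$ and

$$
H^I=M^{-1/2}\sum_{\iota\in\prod_vI_v}\chi_\iota .
$$

The monomials in this sum are distinct, so $\|H^I\|=1$.

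A uniformly random colouring contains every proper labelling with the same probability, and there are $O(M)$ proper labellings. Therefore

$$
\Psi_\tau=\alpha\,\mathbb E_IH^I\qquad\text{with }0<\alpha=O(1). \tag{7}
$$

For $m\in U_{\ell(v)+1}$, define recursively

$$
H_{v,m}=n_v^{-1/2}\sum_{i\in I_v}a_{mi}\prod_{c\text{ child of }v}H_{c,mi}, \tag{8}
$$

where at level 1 the product means $\mathrm{He}_{k_v}(z_{mi})$. Then $H^I=\prod_cH_{c,\varnothing}$, with $c$ ranging over the children of the root.

We now write (8) in tensor form. From here on, for $G\subseteq\Omega$, the tensor $\nabla^Gu$ has one leg per slot of $G$ and consists of derivatives in the coordinates $z$. For a node $v$ at level $\ell$, define $K_v:(\mathbb R^{U_\ell})^{\otimes k_v}\to\mathbb R^{U_{\ell+1}}$ by

$$
(K_vA)[m]=n_v^{-1/2}\sum_{i\in I_v}a_{mi}\,A[mi,\dots,mi].
$$

Its rows are orthonormal. Let $J_v=K_v\circ\bigotimes_cJ_c$, where $J_c$ is the identity if $c$ is a slot. Let $J=\bigotimes_cJ_c$ over the children of the root. This is a linear functional of norm one.

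For smooth $F$ with derivatives of polynomial growth, Gaussian integration by parts gives

$$
\langle F,H^I\rangle=C_\tau\,\mathbb E\big[J\nabla^\Omega F\big],\qquad C_\tau=\prod_{\ell(v)=1}(k_v!)^{-1/2}. \tag{9}
$$

Mark one slot below each level-1 node, and let $X_v$ be the set of marked slots below $v$. Each level-1 node also has an unmarked slot.

Let $M_v\asymp d^{S(v)}$ be the number of labellings $\iota$ of the subtree at $v$ that respect $I$. A pair $\lambda=(m,\iota)$, with $m\in U_{\ell(v)+1}$, assigns to each slot of $\Omega_v$ the address of its parent. Let $\rho(\lambda)$ and $\gamma(\lambda)$ be the resulting tuples on the marked and unmarked slots. Each of these two tuples determines $\lambda$, and

$$
(J_vA)[m]=M_v^{-1/2}\sum_\iota\pm A[\rho(m,\iota),\gamma(m,\iota)]. \tag{10}
$$

The same formula holds for $J$, with $M$ in place of $M_v$ and no index $m$.

### A.4 Lower Bound in Theorem 1

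Let $F$ be a sum of $N\le d^{\kappa+o(1)}$ ridge functions, with unit vectors $w_a$. We may assume $\|F\|\le3$, since otherwise the zero predictor is better for large $d$.

The degree-$D$ Hermite component of $F$ has the form $F_D=\sum_ac_a\mathrm{He}_D(\langle w_a,x\rangle)$. So $A=\nabla^\Omega F_D$ is a constant tensor. It is a sum of $N$ rank-one tensors, and $|A|\le\sqrt{D!}\,\|F\|$.

The $M\times M$ matrix $A[\rho(\iota),\gamma(\iota')]$ has rank at most $N$, so its nuclear norm is at most $\sqrt N|A|$. The nuclear norm bounds any signed sum of diagonal entries. By (9) and (10),

$$
|\langle F,H^I\rangle|=|\langle F_D,H^I\rangle|\le3\sqrt{D!\,N/M}.
$$

If $S(\tau)>\kappa$, this tends to zero uniformly in $I$. Now apply (7) and (5). ∎

### A.5 Lower Bound in Theorem 2

By Cauchy–Schwarz, a budget implies the $\ell_1$ condition in item 1, so we assume only that condition. Fix a shape with $p_{\Delta-1}(\tau)>\kappa_\Delta$ and a colouring $I$. All estimates below are uniform in $I$.

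**Step 1: removing the first layer.** If a node has a heavy child, it is heavy. Call a heavy node *lowest* if it has no heavy child. Distinct lowest nodes have disjoint sets of slots.

Let $w_1,\dots,w_N$ be the rows of $W_0$. For a lowest node $v$, let $\mathcal R_v$ be the span of the coordinate tensors $\mathbf e_{\rho(\lambda)}$ on the legs $X_v$. Let $\Pi_v$ be the orthogonal projection onto

$$
\{A\in\mathcal R_v:\ A\perp(W^\star w_a)^{\otimes X_v}\text{ for all }a\le N\}.
$$

This subspace has codimension at most $N$ in $\mathcal R_v$. We let $\Pi_v$ act as the identity on all other legs.

If $u$ is a coordinate of $u^1$, then $\nabla^Gu$ is a linear combination of the tensors $(W^\star w_a)^{\otimes G}$. Hence

$$
\Pi_v\nabla^Gu=0\qquad\text{whenever }G\supseteq X_v. \tag{11}
$$

Put $\tilde J=J\prod_{v\text{ lowest}}\Pi_v$. We claim that, for some $\eta>0$,

$$
|J-\tilde J|=O(d^{-\eta}). \tag{12}
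$$

View $J$ as a normalised signed sum of coordinate tensors, one for each labelling of $\tau$ that respects $I$. The indices on the legs outside $X_v$ determine the labelling. Therefore

$$|J(1-\Pi_v)|^2=\mathbb E\,|(1-\Pi_v)\mathbf e_{\rho(\lambda)}|^2,$$

where $\lambda$ is the pair induced at $v$ by a uniformly random labelling.

Each value of $\lambda$ has probability $O(d^{-S(v)-\varepsilon_{\ell(v)+1}})$. The squared norms, summed over all $\lambda$, equal the codimension and so total at most $N$. Since $v$ is heavy, $|J(1-\Pi_v)|$ is polynomially small. Telescoping over the lowest nodes gives (12).

**Step 2: the cost of a split.** Call a node *active* if it is not strictly below a lowest node. Give each active node a *gate*: $\Gamma_v=J_v\Pi_v$ if $v$ is lowest, and $\Gamma_v=K_v$ otherwise. Every gate has operator norm at most one.

**Lemma 3.** *Let $A=\bigotimes_BA_B$ be a product over a partition of its legs. Suppose the input legs of $\Gamma_v$ are legs of $A$ and do not all lie in one factor. Then*

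$$
\Gamma_vA=\sum_\nu c_\nu\,\mathbf e_{m_\nu}\otimes\bigotimes_BA_{B,\nu},\qquad\sum_\nu|c_\nu|\prod_B|A_{B,\nu}|\le n_v^{-1/2}\prod_B|A_B|,
$$

*where $A_{B,\nu}$ is a tensor on the remaining legs of $B$, or a scalar if none remain.*

*Proof.* Fixing the indices on the input legs cuts each $A_B$ into slices. Let $\phi_B$ be the norm of the slice, as a function of those indices, so that $|\phi_B|=|A_B|$. Expanding $\Gamma_v$ in coordinates gives a sum of the stated form. It remains to bound its total weight.

If $\Gamma_v=K_v$, the weight is at most $n_v^{-1/2}\sum_{m\in U_{\ell(v)}}\prod_B\phi_B(m,\dots,m)$. At least two factors depend on $m$, so Lemma 1 applies.

Now let $v$ be lowest. Rewrite $\lambda$ as $(m,j)$, where $m$ is now the address of $v$ itself and $j$ lists the labels strictly below $v$. There are $n=M_v/n_v$ values of $j$. The index on a slot records $m$ and all the labels above that slot. So when $\phi_B$ is viewed as a function of the addresses and labels on which it depends, its $\ell_2$ norm is still at most $|A_B|$.

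*Case 1: $X_v$ lies in one factor.* Before slicing, absorb $\Pi_v$ into that factor. This does not increase its norm. By (10), the weight is at most

$$M_v^{-1/2}\sum_{m,j}\mathbf 1(j)\prod_B\phi_B,$$

where $\mathbf 1$ is the constant function of $j$, with norm $\sqrt n$. Each label in $j$ occurs in $\mathbf 1$ and in some $\phi_B$. The address $m$ occurs in at least two of the $\phi_B$. Lemma 1 gives the bound $\sqrt{n/M_v}\prod_B|A_B|$.

*Case 2: $X_v$ meets at least two factors.* The weight is at most

$$
M_v^{-1/2}\sum_{\lambda,\lambda'}\big|\Pi_v[\rho(\lambda),\rho(\lambda')]\big|\prod_B\phi_B\big(\rho(\lambda'),\gamma(\lambda)\big).
$$

Write $\lambda'=(m',j')$ and fix $m'$. Every remaining variable occurs in the entry of $\Pi_v$ and in some $\phi_B$, because every node has both a marked and an unmarked slot below it. The $n$ columns of $\Pi_v$ with this $m'$ have total Frobenius norm at most $\sqrt n$.

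By Lemma 1, the sum for fixed $m'$ is at most $\sqrt n\prod_B\bar\phi_B$, where $\bar\phi_B$ is the $\ell_2$ norm of $\phi_B$ over its variables other than $m'$. At least two of the $\bar\phi_B$ have $m'$ as a variable. A second application of Lemma 1 gives $\sqrt{n/M_v}\prod_B|A_B|$.

In both cases the factor $\sqrt{n/M_v}$ equals $n_v^{-1/2}$. ∎

For $G\subseteq\Omega$, say that an active node $v$ is *inside* $G$ if $\Omega_v\subseteq G$. Let $\mathcal C_G$ apply the gates of all nodes inside $G$, from the bottom up. Then $\mathcal C_G$ has operator norm at most one, and $\mathcal C_\Omega=\tilde J$.

Given a partition $\pi$ of $G$, call a node *split* if it is inside $G$ but inside no block. We claim that

$$
\Big|\mathcal C_G\bigotimes_{B\in\pi}A_B\Big|\le\prod_{v\text{ split}}n_v^{-1/2}\prod_{B\in\pi}|\mathcal C_BA_B|. \tag{13}
$$

First apply the unsplit gates, which gives $\bigotimes_B\mathcal C_BA_B$. Then apply the split gates from the bottom up, using Lemma 3 on each term and treating each new output leg as its own factor.

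The hypothesis of Lemma 3 holds at every split node $v$. If $v$ has a split child, the output of that child is its own factor, and $v$ has another child. If $v$ has no split child, its inputs lie in at least two of the original factors. The triangle inequality now gives (13).

**Step 3: induction over the layers.** Let $s_t(G)$ and $p_t(G)$ be the sums of $s_t(v)$ and $p_t(v)$ over the maximal nodes inside $G$. We show that, for every nonempty $G$, every $1\le t<\Delta$ and every coordinate $u$ of $u^t$,

$$
|\mathcal C_G\nabla^Gu|\prec d^{-s_t(G)/2}, \tag{14}
$$

with the convention $d^{-\infty}=0$.

Take $t=1$. If a heavy node is inside $G$, then so is a lowest node, and the left side vanishes by (11). Otherwise $s_1(G)=0$, and Lemma 2 applies.

Assume (14) for $t$. For every partition $\pi$ of $G$,

$$
\sum_{v\text{ split}}\beta_v+\sum_{B\in\pi}s_t(B)\ge p_t(G). \tag{15}
$$

To see this, descend from the maximal nodes inside $G$. At a split node, use $p_t(v)\le\beta_v+\sum_cp_t(c)$. Inactive children are light and contribute zero. On reaching an unsplit node, which is maximal inside its block, use $p_t(v)\le s_t(v)$ and stop.

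Combining (2) and (13)–(15) with Hölder's inequality gives $|\mathcal C_G\nabla^G\sigma(u)|\prec d^{-p_t(G)/2}$. By Minkowski's inequality and the $\ell_1$ condition, each coordinate $u'$ of $u^{t+1}$ satisfies

$$
|\mathcal C_G\nabla^Gu'|\prec d^{-(p_t(G)-\kappa_{t+1})/2}. \tag{16}
$$

The left side is also $\prec1$, by Lemma 2. For nonnegative $x_i$ and $\kappa$ we have $(\sum_ix_i-\kappa)_+\ge\sum_i(x_i-\kappa)_+$. Hence $(p_t(G)-\kappa_{t+1})_+\ge s_{t+1}(G)$, which proves (14) for $t+1$.

Finally, take $t=\Delta-1$ and $G=\Omega$ in (16). Together with (9), (12) and Lemma 2, this gives

$$
|\langle F,H^I\rangle|\le d^{-(p_{\Delta-1}(\tau)-\kappa_\Delta)/2+o(1)}+d^{-\eta+o(1)}\to0 .
$$

The lower bound follows from (7) and (5). ∎

### A.6 Upper Bounds in Theorems 1 and 2

**Exact networks with a power activation.** We first compute $H^I$ exactly, using the activation $s\mapsto s^D$. The polarisation identity

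$$
x_1\cdots x_D=\frac1{2^DD!}\sum_{\epsilon\in\{\pm1\}^D}\epsilon_1\cdots\epsilon_D\Big(\sum_i\epsilon_ix_i\Big)^D
$$

computes a product of at most $D$ factors with $2^D$ neurons and bounded coefficients. Shorter products are padded with ones. Hermite polynomials have real roots, so a Hermite monomial is a constant times a product of affine functions. It therefore costs $O(1)$ first-layer neurons. In particular, one hidden layer of width $O(d^{S(\tau)})$ computes $H^I$, as Theorem 1 requires.

For Theorem 2 we use two definitions.

- A *$t$-form* is a polynomial of degree at most $D$ and unit $L^2$ norm that is a linear combination of $O(d^{\kappa_t})$ neurons of hidden layer $t$, with coefficient vector of norm $O(1)$.
- A node $v$ has a *$(t,p)$-expansion* if every $H_{v,m}$ is a linear combination of $O(d^p)$ centred orthonormal terms. Each term must be a polynomial of degree at most $|\Omega_v|$ in the variables of $H_{v,m}$, and a product of at most $|\Omega_v|$ $t$-forms.

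Three rules produce expansions.

**(R1)** *A light node $v$ has a $(1,0)$-expansion.* Compute all monomials of all the $H_{v,m}$. This takes $O(d^{S(v)+\varepsilon_{\ell(v)+1}})=O(d^{\kappa_1})$ first-layer neurons and makes each $H_{v,m}$ a $1$-form.

**(R2)** *If the children of $v$ have $(t,p_c)$-expansions, then $v$ has a $(t,\beta_v+\sum_cp_c)$-expansion.* Multiply out (8). Different pairs $(i,c)$ involve disjoint variables, so the resulting terms are centred and orthonormal. No neurons are added.

**(R3)** *A $(t-1,p)$-expansion of $v$ yields a $(t,(p-\kappa_t)_+)$-expansion.* Compute each term with its own neurons in layer $t$, using $O(d^{p+\varepsilon_{\ell(v)+1}})$ neurons in total. For each $m$, divide the terms into at most $\lceil d^{(p-\kappa_t)_+}\rceil$ batches of size $O(d^{\kappa_t})$, and normalise the nonzero partial sums. By orthonormality, these are orthonormal $t$-forms.

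Following the minimiser in (1) gives every node a $(t,p_t(v))$-expansion. Light nodes are carried forward by (R3). If $p_{\Delta-1}(\tau)\le\kappa_\Delta$, multiplying out at the root writes $H^I$ as a combination of $O(d^{\kappa_\Delta})$ orthonormal products, which the last hidden layer computes.

All rows have norm $O(1)$. All pre-activations are polynomials of degree at most $D$ with bounded $L^2$ norm, so they are bounded in every $L^r$ by hypercontractivity.

**Intermediate widths.** We claim that for heavy $v$, either $p_t(v)\le\beta_v$ or $p_t(v)=\beta_v+\sum_cp_t(c)$. This holds for $t=1$. The numbers $p_t$ are nonincreasing in $t$, so the first alternative persists.

Suppose the second alternative holds at $t-1$. If all $p_t(c)$ vanish, then $p_t(v)\le\beta_v$. Otherwise some child has $p_t(c)\le p_{t-1}(c)-\kappa_t$, and so

$$\beta_v+\sum_cp_t(c)\le p_{t-1}(v)-\kappa_t\le s_t(v).$$

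This proves the claim.

Thus (R3) is needed at a heavy node only when $p_{t-1}(v)\le\kappa_t+\beta_v$. Heavy nodes have level at least 2, because $\kappa_1\ge\varepsilon_1$. So each use of (R3), at a heavy or a light node, costs $O(d^{\kappa_t+\varepsilon_2})$ neurons. This gives item 2.

**Changing the activation.** We use finite differences, as in [18]. Choose $s_0$ with $\sigma^{(D)}(s_0)\ne0$. For $Q\ge D$, solve the Vandermonde system

$$\sum_{i=0}^Qg_i\,i^j=\frac{D!}{\sigma^{(D)}(s_0)}\,\mathbf 1_{j=D}\qquad(0\le j\le Q).$$

Taylor's theorem gives, for all real $s$,

$$
\Big|\xi^{-D}\sum_{i=0}^Qg_i\,\sigma(s_0+i\xi s)-s^D\Big|\le C_Q\,\xi^{Q+1-D}|s|^{Q+1}.
$$

Take $\xi=d^{-\delta/D}$ and make this substitution at every neuron. Widths and fan-ins grow by a constant factor, and row norms become $O(d^\delta)$.

By Hölder's and Minkowski's inequalities, each layer of the original network amplifies errors by at most a power of $d$ that does not depend on $Q$. So for $Q$ large enough, all the original pre-activations and the output are reproduced up to $o(1)$ in every $L^r$.

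**Assembling the network.** Take a finite set $\mathcal G$ of shapes satisfying $S(\tau)\le\kappa$ for Theorem 1, or $p_{\Delta-1}(\tau)\le\kappa_\Delta$ for Theorem 2. By (7), the average of $\alpha H^I$ over $n$ independent colourings approximates $\Psi_\tau$ with expected squared error $O(1/n)$. Fix colourings that achieve this, and run their networks in parallel with output coefficients $\alpha\mu_\tau/n$.

By (6), the limiting error is at most $\Pr[\mathsf T\notin\mathcal G]+O_{\mathcal G}(n^{-1/2})$. Now let $\mathcal G$ exhaust the eligible shapes, and let $n\to\infty$ and $\delta\to0$, all slowly enough as $d$ grows. The resulting sequence is regular, respects the budget, and attains the claimed error. ∎

### A.7 Proofs of the Corollaries

**Corollary 1.** By (1), $p_1(\tau)$ is the total weight of the heavy nodes. Apply Theorem 2 with $\Delta=2$. ∎

**Corollary 2.** For the upper bound, take $\kappa_1=\kappa^\star$. Every node at level $\ell_0$ is then light, so (R1) applies to it. At each level $\ell_0<\ell<L$, apply (R2) and then (R3) with a single batch. This uses one new layer of width $O(d^{\varepsilon_\ell})$. One more layer handles the root. Every shape is thus computed with $\Delta$ hidden layers, and the assembly in A.6 gives vanishing error.

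For the lower bound, we may assume $\varepsilon_1\le\kappa<\kappa^\star$, since $\kappa^\star>\varepsilon_1$. By regularity, all rows have $\ell_1$ norm at most $d^{A/2}$ for some $A>0$. Apply item 1 of Theorem 2 with $\kappa_1=\kappa$ and $\kappa_t=A$ for $t\ge2$.

For $\ell>\ell_0$, choose $k_\ell$ with $\mu_{\ell,k_\ell}\ne0$ and $k_\ell\beta_{\ell-1}>\Delta A$. Let $\tau$ be the shape in which every vertex at level $\ell$ has $k_\ell$ children. It has positive probability, and all its nodes at levels $\ell_0$ and above are heavy.

Since $p_t$ is nonincreasing in $t$, induction in (1) gives, for heavy $v$,

$$
p_t(v)\ge\beta_v+\sum_cp_t(c)-(t-1)A. \tag{17}
$$

We claim that $p_t(v)\ge\beta_v$ for nodes at level $\ell_0+t-1$. This holds for $t=1$. Suppose it holds for $t$, and let $v$ be a node at level $\ell=\ell_0+t$. Then (17) gives

$$s_{t+1}(v)\ge\beta_v+k_\ell\beta_{\ell-1}-tA\ge\beta_v,$$

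so $p_{t+1}(v)\ge\beta_v$.

At $t=\Delta-1$ we obtain $p_{\Delta-1}(\tau)\ge k_L\beta_{L-1}>A$. The limiting error is therefore at least $\Pr[\mathsf T=\tau]>0$. ∎

**Corollary 3.** Suppose $\kappa\ge\Sigma_q+\varepsilon_2$. Apply (R1) at level $q$. In each further layer, climb up to $q$ levels with (R2) and then apply (R3). Each layer uses $O(d^{\Sigma_q+\varepsilon_2})$ neurons. Level $L-1$ is reached within $\Delta-1$ layers, and the last layer handles the root.

Suppose instead that $\kappa\le\Sigma_q-\beta$, and take all $\kappa_t=\kappa$. Let $\tau$ be the shape whose nodes all have $k$ children and whose root has $j>\kappa/\beta$ children, where $\mu_{L,j}\ne0$. Its nodes at levels $q$ and above are heavy.

We claim that $p_t(v)\ge\Sigma_i$ whenever $i=\ell(v)-t(q-1)\ge1$. For $t=1$, this follows by counting heavy nodes. For larger $t$, with $\Sigma_0=0$, induction on $t$ and on the level gives

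$$
s_t(v)\ge\Sigma_{i+q-1}-\Sigma_q+\beta=k^q\Sigma_{i-1}+\beta\ge\Sigma_i,\qquad 
\beta+\sum_cp_t(c)\ge\beta+k\Sigma_{i-1}=\Sigma_i .
$$

This proves the claim. Since $L-1>(\Delta-1)(q-1)$, we get $p_{\Delta-1}(\tau)\ge j\beta>\kappa$. Theorem 2 now bounds the limiting error below by $\Pr[\mathsf T=\tau]>0$. ∎
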